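# Exact minimax excess risk for heterogeneous treatment effects when outcomes are missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are missing at random, the conditional average treatment effect (CATE) can be learned by regressing doubly robust pseudo-outcomes on covariates. Pryce, Diaz-Ordaz, Keogh and Vansteelandt bounded the excess risk of this mDR-learner in terms of its nuisance errors. We determine the best possible bound, including its constant. For an arbitrary class of CATEs and a uniformly consistent first stage, we bound the minimax excess risk on both sides by the risk of a Gaussian white noise problem with an explicit adversarial bias. For convex classes that are easier to learn than the outcome regressions, the bounds agree up to a factor $1+o(1)$, whether the nuisance error is negligible, comparable to the oracle error, or dominant. For Sobolev classes we evaluate the risk, which extends Pinsker's constant to imperfect nuisance estimates and gives necessary and sufficient conditions for exact oracle efficiency.

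## 1 Introduction

The CATE, $\theta(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, describes how the benefit of a treatment changes with baseline characteristics. If some participants drop out, learning it involves three kinds of nuisance function: the propensity score, the probability of remaining under observation, and the outcome regressions.

Pryce et al. (2024) proposed the mDR-learner for this setting. Their main theorem bounds its excess risk by a multiple of the second-stage error plus fourth-order nuisance terms. It leaves open how much of this risk is unavoidable. Rates alone cannot settle the question, since an estimator that discards half of the sample usually keeps its rate.

We answer it at the level of exact constants, with infinite-dimensional classes allowed. After reviewing existing guarantees (Section 2), we describe the Gaussian problem that determines the minimax risk and an extension of the mDR-learner that attains it (Section 3). We then compute the risk for smooth CATEs (Section 4) and discuss limitations (Section 5). The theorems are stated in Appendix A and proved in Appendix B.

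## 2 Background

### 2.1 Setting

We observe $n$ i.i.d. copies of $O=(Z,A,C,CY)\sim P$. Here $Z$ is a Euclidean covariate vector containing $X$, the treatment $A$ is binary, $C=1$ indicates an observed outcome, and $|Y|\le1$. For $a\in\{0,1\}$ write

$$\pi_a(Z)=P(A=a\mid Z),\quad G_a(Z)=P(C=1\mid A=a,Z),\quad \mu^a(Z)=\mathbb E[Y\mid A=a,C=1,Z].$$

Under consistency, no unmeasured confounding, missingness at random and positivity, the CATE is $\theta_P=\mathbb E[\mu^1-\mu^0\mid X]$. The excess mean square risk of an estimate $\hat\theta$ is $\int(\hat\theta-\theta_P)^2dP_X$.

The nuisance estimates come from an independent sample and are treated as fixed. The mDR pseudo-outcome is

$$W=\hat\mu^1-\hat\mu^0+\sum_a(2a-1)\frac{\mathbb 1\{A=a\}\,C}{\hat\pi_a\hat G_a}(Y-\hat\mu^a).$$

Conditioning first on $Z$ gives $\mathbb E_P[W\mid X]=\theta_P+b_P$, where

$$b_P=\mathbb E_P\Big[\sum_a(2a-1)\Big(\frac{\pi_aG_a}{\hat\pi_a\hat G_a}-1\Big)(\mu^a-\hat\mu^a)\,\Big|\,X\Big].\tag{1}$$

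### 2.2 Risk guarantees – No missing outcome data

Upper bounds with second-order nuisance terms are known for the DR-learner (Kennedy, 2023), orthogonal risk minimization (Foster and Syrgkanis, 2023), the EP-learner (van der Laan et al., 2024) and aggregation (Lan and Syrgkanis, 2024). Under Hölder conditions on the nuisances, minimax rates have been studied at a point (Kennedy et al., 2024; Hou and Li, 2026) and in global norms (Liu and Neykov, 2026).

We use the structure-agnostic framework of Balakrishnan et al. (2023), in which only the errors of the nuisance estimates are constrained. There, Jin and Syrgkanis (2025) show that the product rate is optimal for the average treatment effect and related scalar targets. These minimax results all leave the constant undetermined.

In ordinary regression, exact constants go back to Pinsker (1980). They can be transferred between models by asymptotic equivalence (Brown and Low, 1996), which needs smoothness (Brown and Zhang, 1998) and does not cover nuisance error.

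### 2.3 Risk guarantees – With missing outcome data

Theorem 1 of Pryce et al. (2024) bounds the excess risk of the mDR-learner by a constant times

$$\mathrm{Rate}_\theta+\mathrm{Rate}_\pi^4+\mathrm{Rate}_G^4+\mathrm{Rate}_\pi^2\big(\mathrm{Rate}_G^2+\mathrm{Rate}_{\mu^0}^2+\mathrm{Rate}_{\mu^1}^2\big)+\mathrm{Rate}_G^2\mathrm{Rate}_{\mu^1}^2.\tag{2}$$

The first term is an assumed guarantee for the second-stage regression, and its coefficient exceeds 2. The other rates are stated in $L^2$, although the Cauchy–Schwarz steps in the proof produce higher norms that $L^2$ does not control. We therefore allow any $L^p$ norm with $p\ge2$. Section 4 shows that the choice matters.

## 3 mDR-learner extension

### 3.1 The exact risk

Suppose that the first stage also supplies estimates $\nu$ of the law of $X$, $\tilde\theta$ of the CATE, and $V(x)$ of $\mathrm{Var}(W\mid X=x)$. Consider observing the Gaussian process

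$$D(\phi)=\int\phi\,(\theta+b)\,d\nu+\xi(\phi),\qquad \mathrm{Cov}\{\xi(\phi),\xi(\phi')\}=\frac1m\int\phi\phi'V\,d\nu,\tag{3}$$

indexed by $\phi\in L^2(\nu)$, with $\xi$ centered. We call $m$ the precision. The target $\theta$ lies in a class $\Theta$, and the unknown bias $b$ lies in a set $\mathcal B$.

Let $r_\pi,r_G,r_\mu$ bound the three nuisance errors in $L^p$. The relevant set $\mathcal B$ is the $L^{p/2}$ ball of radius

$$\delta=(r_\pi+r_G)\,r_\mu,$$

restricted by a cap on amplitudes (Definition 2).

Write $\mathcal M_n$ for the minimax excess risk in the missing outcome problem, and $\mathcal N_m(\Theta,\mathcal B)$ for the minimax risk in (3). Theorem 1 compares them in finite samples for every class $\Theta$. For convex classes, Theorem 2 concludes that

$$\mathcal M_n=\{1+o(1)\}\,\mathcal N_n(\Theta,\mathcal B).\tag{4}$$

The upper bound holds for every first stage meeting our assumptions. The lower bound holds for every such first stage whose $\tilde\theta$ is a least favorable point of $\Theta$.

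Thus (4) replaces both the assumed rate and the nuisance terms in (2) by a single quantity that no estimator can improve by a constant factor. Taking $r_\pi=r_G=0$ gives an efficiency bound for the CATE over the class $\Theta$.

### 3.2 Lifted mDR-learner

The upper bound is attained by converting an estimator $T$ for (3) into a function of the pseudo-outcomes. Let $\kappa>0$ be small, $\lambda=(1-\kappa)n$ and $m=(1-3\kappa)n$.

**Algorithm 1** (Lifted mDR-learner).

1. Draw $N\sim\mathrm{Poisson}(\lambda)$. If $N>n$, return 0. Otherwise compute $U_i=W_i-\tilde\theta(X_i)$ for $i\le N$.
2. Approximate $T(x)$ by finite sums $\sum_jc_j(x)E_{\phi_j}$, where
$$E_\phi=\exp\Big\{D(\phi)-\int\phi\tilde\theta\,d\nu-\frac1{2m}\int\phi^2V\,d\nu\Big\}.$$
3. Replace each $E_\phi$ by $\prod_{i\le N}\{1+\phi(X_i)U_i/\lambda\}$.
4. Pass to the limit as in Lemma 2, and truncate to $[-2,2]$.

Step 3 preserves the mean and does not increase the variance. It draws on the classical correspondence between Poisson products and Gaussian exponentials (Dynkin and Mandelbaum, 1983; Last and Penrose, 2011). Reading variances from inner products of likelihood ratios goes back to Barankin (1949).

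For the lower bound we run the conversion backwards. We also show that essentially every bias in $\mathcal B$ is produced by nuisance errors that the data cannot detect. This uses random signs, as in Robins et al. (2009), arranged so that no constant is lost. Liu and Neykov (2026) likewise use mixtures that hold the CATE fixed.

### 3.3 Implementation

Algorithm 1 needs a near-minimax $T$, and we make no claim that it is computationally efficient in general. When $T$ is linear, one simply replaces $D(\phi)-\int\phi\tilde\theta\,d\nu$ by the sample mean of $\phi(X_i)U_i$. This covers the example below.

## 4 Smooth treatment effects

### 4.1 Set up

Let $\nu$ be uniform on $[0,1]$, let $V$ be a fixed constant, and let $\tilde\theta=0$. With $\psi_1=1$ and $\psi_k(x)=\sqrt2\cos\{\pi(k-1)x\}$ for $k\geq2$, take

$$\Theta=\Big\{\sum_k\theta_k\psi_k:\ \sum_kk^{2\beta}\theta_k^2\le Q\Big\},\qquad \beta,Q>0.$$

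For $\ell\ge1$ and $0\le y\le1$, define

$$w(y,\ell)=\frac{\ell-\sqrt{\ell y(\ell+y-1)}}{\ell+y},\qquad J(\ell)=\int_0^1w(x^{2\beta},\ell)^2dx,$$

and set $w=0$ for $y>1$. Finally, let

$$R_n(\delta)=\inf_{\ell\ge1}\Big[\ell\delta^2+(2\beta+1)\,Q^{\frac1{2\beta+1}}\Big\{\frac{VJ(\ell)}{2\beta n}\Big\}^{\frac{2\beta}{2\beta+1}}\Big].\tag{5}$$

### 4.2 Findings

With $L^4$ nuisance errors, Theorem 3 gives $\mathcal M_n/R_n(\delta)\to1$ for every $\beta>0$. The optimal second stage is a series regression with weights $w\{(k/K)^{2\beta},\ell\}$ for a suitable cutoff $K$.

When $\delta=0$, the infimum is approached as $\ell\to\infty$. The weights become $1-\sqrt y$, and $R_n(0)$ is Pinsker's risk. As $\delta$ grows, the optimal weights change shape, reaching $(1-y)/(1+y)$ at $\ell=1$. Nuisance error therefore costs more than an added $\delta^2$. For $\beta=1$ we have $J(\infty)=1/3$ and $J(1)=2-\pi/2$, so $R_n(\delta)-\delta^2$ rises from $R_n(0)$ to about $1.18R_n(0)$.

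Under the conditions of Theorem 3, the oracle risk $R_n(0)$ is attainable with constant one precisely in the following cases.

| Norm of nuisance errors | Necessary and sufficient condition |
|---|---|
| $L^4$ | $(r_\pi+r_G)r_\mu=o(n^{-\beta/(2\beta+1)})$ |
| $L^2$ | $(r_\pi+r_G)r_\mu=o(n^{-1/2})$ |

With $L^2$ errors, it is thus not enough for the product to be smaller than the oracle rate.

## 5 Discussion

We have identified the minimax excess risk for the CATE with missing outcomes, and shown that the mDR pseudo-outcomes retain enough information to attain it. The proofs also apply to complete data, with $\hat G_a=1$ and $r_G=0$. To our knowledge, (4) and (5) are new in that case too.

Exactness requires more than (2) does. We assume bounded outcomes and uniform consistency of the first stage in $x$. The law of $X$ must be known, or estimated well enough that its contribution to the bias is negligible. Our bounds concern expected risk, and the learner uses the class and the error bounds. Adapting to those quantities without losing the constant remains open.

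## Appendix A. Exact excess risk – Overview

**Notation.** We write $\|\cdot\|_p$ for the norm of $L^p(\nu)$, $\|\cdot\|=\|\cdot\|_2$, and $U=W-\tilde\theta(X)$. Fix $p\in[2,\infty]$ and a tolerance $\kappa>0$, and put $\varepsilon=\kappa^2$. Estimators may be randomized, since averaging out the randomization cannot increase a squared-error risk.

**Definition 1** (Nuisance errors). The nonnegative functions $e_\pi,e_G,e_\mu$ of $X$ are given by

$$e_\pi^2=\mathbb E_P\Big[\Big(\sum_a\Big|\frac{\pi_a}{\hat\pi_a}-1\Big|\Big)^2\Big|X\Big],\qquad e_G^2=\mathbb E_P\Big[\Big(\sum_a\frac{\pi_a}{\hat\pi_a}\Big|\frac{G_a}{\hat G_a}-1\Big|\Big)^2\Big|X\Big],$$

$$e_\mu^2=\mathbb E_P\big[\max_a(\mu^a-\hat\mu^a)^2\mid X\big].$$

Under strong positivity, their $L^2$ norms are equivalent to the errors in (2) up to constants. By (1) and Cauchy–Schwarz,

$$|b_P|\le(e_\pi+e_G)e_\mu.\tag{6}$$

**Definition 2** (Bias set). A triple $(u_\pi,u_G,v)$ of functions of $X$ with values in $[0,\varepsilon]$ is *admissible* if $\|u_\pi\|_p\le r_\pi$, $\|u_G\|_p\le r_G$ and $\|v\|_p\le r_\mu$. Let

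$$\mathcal B=\{b:\ |b|\le(u_\pi+u_G)v\text{ for some admissible triple}\}.$$

By Hölder's inequality, every $b\in\mathcal B$ has $\|b\|_{p/2}\le\delta$. Conversely, with $\bar r=\max(r_\pi,r_G,r_\mu)$, the triple $(r_\pi,r_G,r_\mu)\sqrt{|b|/\delta}$ shows that

$$\|b\|_{p/2}\le\delta\ \text{ and }\ \bar r^2\|b\|_\infty\le\varepsilon^2\delta\quad\Longrightarrow\quad b\in\mathcal B.\tag{7}$$

**Assumption 1** (First stage). There is a law $\tilde P$ of $O$ with nuisance functions $\hat\pi_a,\hat G_a,\hat\mu^a$, CATE $\tilde\theta$, nonatomic $X$-marginal $\nu$, and $\mathrm{Var}_{\tilde P}(W\mid X)=V$. For a fixed $c>0$,

$$c\le\hat\pi_a,\hat G_a\le1-c,\qquad \mathrm{Var}_{\tilde P}(Y\mid Z,A,C=1)\ge c.$$

In particular $V\ge c$, and $|U|$ is bounded in terms of $c$.

**Assumption 2** (Model). The true law belongs to the set $\mathcal P$ of laws $P$ such that:

a) $\theta_P\in\Theta$, where $\Theta\subseteq L^2(\nu)$, and $(e_\pi,e_G,e_\mu)$ is admissible;

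b) $\mathbb E_P[U^2\mid X]\le(1+\kappa)V$;

c) $dP_X=f\,d\nu$, with $|f-1|\le\varepsilon$ and $(f-1)(\theta_P-\tilde\theta)\in\varepsilon\mathcal B$.

Part (c) is automatic when $P_X=\nu$. Our lower bounds use only that case.

**Definition 3** (Risks). With $T$ ranging over estimators based on (3) at precision $m$, set

$$\mathcal M_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P\int(\hat\theta-\theta_P)^2dP_X,\qquad \mathcal N_m(\Theta,\mathcal B)=\inf_T\sup_{\theta\in\Theta,\,b\in\mathcal B}\mathbb E\|T-\theta\|^2,$$

where a supremum over an empty set is 0. Also let

$$\Theta_{\rm loc}=\{\theta\in\Theta:\ \|\theta-\tilde\theta\|_p\le\varepsilon r_\mu,\ \|\theta-\tilde\theta\|_\infty\le\varepsilon^2\}.$$

**Theorem 1** (Any class, finite samples). *Under Assumptions 1 and 2, there is $\kappa_0>0$, depending only on $c$, such that for all $\kappa\le\kappa_0$, all $n$, all $\Theta$ and all $r_\pi,r_G,r_\mu$,*

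$$\mathcal M_n\le(1+\varepsilon)\,\mathcal N_{(1-3\kappa)n}\big(\Theta,(1+3\kappa)\mathcal B\big)+16e^{-\kappa^2n/4},$$

$$\mathcal M_n\ge\mathcal N_{(1+3\kappa)n}\big(\Theta_{\rm loc},(1-\kappa)\mathcal B\big)-16e^{-\kappa^2n/4}.$$

*Algorithm 1 attains the upper bound to within any positive tolerance.*

In the asymptotic statements, $c$ is fixed, $\kappa\to0$ and $\kappa\ge n^{-1/3}$. The other objects may depend on $n$. We abbreviate $\mathcal N_n=\mathcal N_n(\Theta,\mathcal B)$.

**Assumption 3** (The CATE is easier to learn than the outcome regressions). There is $\rho_n$ with $\mathcal N_n=o(\rho_n^2)$ such that, for $\theta,\theta'\in\Theta$,

$$\|\theta-\theta'\|\le\rho_n\quad\Longrightarrow\quad\|\theta-\theta'\|_p\le\varepsilon r_\mu\ \text{ and }\ \|\theta-\theta'\|_\infty\le\varepsilon^2.$$

For example, let $p=2$, fix $\nu$, and let $\Theta$ be a fixed compact subset of $L^\infty(\nu)$. Suppose that $r_\mu\to0$ and that the risk in (3) with $\|b\|_1\le\delta$ is $o(r_\mu^2)$. Then Assumption 3 holds whenever $\kappa\to0$ slowly enough, because on such a class small $L^2$ distances imply uniformly small $L^\infty$ distances.

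**Theorem 2** (Exact constant). *Let Assumptions 1 and 2 hold, let $\Theta$ be convex, and suppose that $\mathcal N_n\ge n^{-a}$ for some fixed $a$.*

*a) We have $\mathcal M_n\le\{1+o(1)\}\mathcal N_n$.*

*b) If $\Theta=\Theta_{\rm loc}$, then $\mathcal M_n/\mathcal N_n\to1$.*

*c) Under Assumption 3, there are $\theta_n\in\Theta$ such that $\mathcal M_n/\mathcal N_n\to1$ for every sequence of first stages with the given $(\nu,V)$ and with $\tilde\theta=\theta_n$.*

Such first stages exist, for instance, if $|\theta_n|\le1$ and $8c\le V\le6$. Take $\hat\pi_a=\hat G_a=1/2$, $\hat\mu^1=-\hat\mu^0=\theta_n/2$, and outcome variance $V/8$.

**Theorem 3** (Sobolev classes). *In the setting of Section 4.1, let Assumptions 1 and 2 hold, and suppose that $n^{-\beta/(2\beta+1)}=o(\varepsilon r_\mu)$.*

*a) If $p=4$ and $\bar r\log n\le\varepsilon$, then $\mathcal M_n/R_n(\delta)\to1$. In particular, $\mathcal M_n/R_n(0)\to1$ if and only if $\delta=o(n^{-\beta/(2\beta+1)})$.*

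*b) If $p=2$ and $\bar r\,n^{1/(4\beta+2)}=o(\varepsilon)$, then $\mathcal M_n/R_n(0)\to1$ if and only if $\delta=o(n^{-1/2})$.*

## Appendix B. Exact excess risk – Proofs

**Lemma 1.** *Let $(\zeta_j)$ and $(\zeta_j')$ be finite families of random variables with common means $a_j$ and*

$$\mathbb E\zeta_j\zeta_k=a_ja_ke^{S_{jk}},\qquad\mathbb E\zeta'_j\zeta'_k=a_ja_ke^{S'_{jk}}.$$

*If $S'$ and $S-S'$ are positive semidefinite, then for all real $c_j$ and $t$,*

$$\mathbb E\Big(\sum_jc_j\zeta_j'-t\Big)^2\le\mathbb E\Big(\sum_jc_j\zeta_j-t\Big)^2.$$

**Lemma 1 proof.** The right side minus the left side is

$$\sum_{j,k}(c_ja_j)(c_ka_k)\,e^{S'_{jk}}\big(e^{S_{jk}-S'_{jk}}-1\big).$$

Expand both exponentials in power series. Entrywise products of positive semidefinite matrices are positive semidefinite by Schur's theorem, so the sum is nonnegative. ∎

A *Poisson sample* consists of $N\sim\mathrm{Poisson}(\lambda)$ i.i.d. observations. Let $\Gamma_h$ be the law of (3) at precision $m$ when $\theta+b=\tilde\theta+h$. For bounded $h$, put

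$$dP_h=\{1+h(X)U/V(X)\}\,d\tilde P.$$

Since $\mathbb E_{\tilde P}[U\mid X]=0$, this is a probability law with $X$-marginal $\nu$ whenever the factor is nonnegative.

**Lemma 2** (Transfer).

*a) For each bounded estimator $T$ based on (3), there is an estimator $T'$ based on a Poisson sample such that*

$$\mathbb E_P\|T'-\theta\|^2\le\mathbb E_{\Gamma_h}\|T-\theta\|^2,\qquad h=f\,\mathbb E_P[U\mid X].$$

*This holds for all $\theta\in L^2(\nu)$ and all $P$ with bounded $f=dP_X/d\nu$ and $mf\,\mathbb E_P[U^2\mid X]\le\lambda V$.*

*b) For each bounded, permutation-invariant estimator $T$ based on a Poisson sample, there is an estimator $T'$ based on (3) such that*

$$\mathbb E_{\Gamma_h}\|T'-\theta\|^2\le\mathbb E_{P_h}\|T-\theta\|^2.$$

*This holds for all $\theta\in L^2(\nu)$ and all bounded $h$ with $1+hU/V\ge\lambda/m$.*

**Lemma 2 proof.** For square-integrable $F$, let $\Pi_F=\prod_{i\le N}\{1+F(O_i)/\lambda\}$. Conditioning on $N$ gives

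$$\mathbb E_P\Pi_F=e^{\mathbb E_PF},\qquad\mathbb E_P\Pi_F\Pi_{F'}=e^{\mathbb E_PF+\mathbb E_PF'}\,e^{\mathbb E_P[FF']/\lambda}.$$

The Gaussian moment generating function gives

$$\mathbb E_{\Gamma_h}E_\phi=e^{\int\phi h\,d\nu},\qquad\mathbb E_{\Gamma_h}E_\phi E_{\phi'}=e^{\int(\phi+\phi')h\,d\nu}\,e^{\int\phi\phi'V\,d\nu/m}.$$

*Substitution for (a).* Replace $E_\phi$ by $\Pi_{\phi U}$. We have

$$\mathbb E_P[\phi U]=\int\phi h\,d\nu,\qquad\frac1\lambda\mathbb E_P[\phi^2U^2]\le\frac1m\int\phi^2V\,d\nu.$$

As $\phi\mapsto\phi U$ is linear, Lemma 1 applies to every finite family of these variables.

*Substitution for (b).* For bounded $F$, let $\phi_F=\mathbb E_{\tilde P}[FU\mid X]/V$, and replace $\Pi_F$ by $e^{\mathbb E_{\tilde P}F}E_{\phi_F}$. The means agree because $\mathbb E_{P_h}F=\mathbb E_{\tilde P}F+\int\phi_Fh\,d\nu$. By conditional Cauchy–Schwarz,

$$\frac1m\int\phi_F^2V\,d\nu\le\frac1m\mathbb E_{\tilde P}F^2\le\frac1\lambda\mathbb E_{P_h}F^2.$$

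As $F\mapsto\phi_F$ is linear, Lemma 1 applies again.

*Approximation.* In (a), take $\Gamma_0$ as reference law. The exponentials of the elements of a Gaussian Hilbert space span a dense subspace of $L^4$ of the generated $\sigma$-field (Janson, 1997, Chapter 2).

In (b), take the Poisson sample from $\tilde P$ as reference. The products $\Pi_F$ with $-\lambda<F\le0$ are bounded, closed under multiplication, and generate the $\sigma$-field of the unordered sample. Their span is dense in $L^4$ by the monotone class theorem.

In either case, choose finite linear combinations $T_k(x)$ of these variables, with bounded coefficient functions of $x$, within $2^{-k}$ of $T$ in $L^4(\text{reference}\otimes\nu)$. Let $T'_k$ result from the substitution. Define $T'=\lim_kT'_k$ where a finite limit exists, and $T'=0$ elsewhere. This definition involves neither the unknown law nor $\theta$.

*Passage to the limit.* The likelihood ratio of the original experiment to its reference is $E_{mh/V}$ in (a) and $\Pi_{\lambda hU/V}$ in (b). Both are square integrable. Cauchy–Schwarz therefore gives $\mathbb E\|T_k-T\|^2=O(4^{-k})$ for each $h$.

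Applying Lemma 1 at each $x$ with $t=0$ gives $\mathbb E\|T'_{k+1}-T'_k\|^2=O(4^{-k})$. Hence $T'_k\to T'$ almost everywhere. Fatou's lemma and Lemma 1 with $t=\theta(x)$ now give

$$\mathbb E\|T'-\theta\|^2\le\liminf_k\mathbb E\|T_k-\theta\|^2=\mathbb E\|T-\theta\|^2.\qquad∎$$

**Lemma 3** (Undetectable bias). *Let $\kappa\le\kappa_0$, $\theta\in\Theta_{\rm loc}$, $b\in(1-\kappa)\mathcal B$ and $h=\theta+b-\tilde\theta$. Then $1+hU/V\ge1-\kappa$ and $|\theta|\le2$. Every estimator based on $n$ observations, with values in $[-2,2]$, satisfies*

$$\mathbb E_{P_h}\|\hat\theta-\theta\|^2\le\sup_{P\in\mathcal P}\mathbb E_P\int(\hat\theta-\theta_P)^2dP_X.$$

**Lemma 3 proof.** Implied constants depend only on $c$, and we take $\kappa_0\le1/4$ sufficiently small. Choose an admissible triple with $|b|\le(1-\kappa)uv$, where $u=u_\pi+u_G$. Put $\gamma=b/u$, with $\gamma=0$ where $u=0$. Then

$$|\gamma|\le(1-\kappa)v,\qquad|h|\le|\theta-\tilde\theta|+2\varepsilon v\le3\varepsilon^2,$$

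which gives $1+hU/V\ge1-\kappa$.

*The law $P_h$.* The conditional mean $\mathbb E_{\tilde P}[U\mid Z,A,C]=\hat\mu^1-\hat\mu^0-\tilde\theta$ depends only on $Z$. So $P_h$ has treatment and observation probabilities $\hat\pi_a$ and $\hat G_a$. By (1), its CATE is $\mathbb E_{P_h}[W\mid X]=\tilde\theta+h=\theta+b$.

Its conditional outcome laws have density $1+O(|h|)$ relative to those of $\tilde P$. Their means $\mu_h^a$ and variances $\sigma_a^2$ therefore satisfy $|\mu_h^a-\hat\mu^a|=O(|h|)$ and $\sigma_a^2\ge c/2$.

*Perturbed laws.* Set

$$\alpha_1^\pi=u_\pi\hat\pi_0,\qquad\alpha_0^\pi=-u_\pi\hat\pi_1,\qquad\alpha_1=\alpha_1^\pi+u_G,\qquad\alpha_0=\alpha_0^\pi,$$

so that $\alpha_1-\alpha_0=u$. For a measurable sign $s=s(X)\in\{-1,1\}$, define $P^s$ as follows. It has the same law of $Z$ as $P_h$, and

$$P^s(A=a\mid Z)=\hat\pi_a(1+s\alpha_a^\pi),\qquad P^s(A=a,C=1\mid Z)=\hat\pi_a\hat G_a(1+s\alpha_a).$$

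Its law of $Y$ given $(Z,A=a,C=1)$ has density

$$1+\gamma(s-\alpha_a)(Y-\mu_h^a)/\sigma_a^2$$

relative to that of $P_h$. By Assumption 1, these are valid probabilities and $dP^s/d\tilde P=1+O(\varepsilon)$.

*Membership in $\mathcal P$.* The outcome regressions of $P^s$ are $\mu_h^a+\gamma(s-\alpha_a)$. Their difference is $\mu_h^1-\mu_h^0-b$, so the CATE is exactly $\theta$ for every $s$. In particular $|\theta|\le2$.

Substitution in Definition 1 gives $e_\pi=u_\pi$, $e_G=u_G$ and

$$e_\mu\le|\gamma|(1+2\varepsilon)+O(|h|)\le\{1-\kappa+O(\varepsilon)\}v+O(|\theta-\tilde\theta|).$$

By the definition of $\Theta_{\rm loc}$, we get $\|e_\mu\|_p\le\{1-\kappa+O(\varepsilon)\}r_\mu$ and $\|e_\mu\|_\infty\le\{1-\kappa+O(\varepsilon)\}\varepsilon$. Since $\varepsilon=\kappa^2$, the errors are admissible. The density bound gives Assumption 2(b), and 2(c) holds with $f=1$. Thus $P^s\in\mathcal P$.

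*Averaging.* The average of $(1+s\alpha_a)(s-\alpha_a)=s(1-\alpha_a^2)$ over $s=\pm1$ is zero. It follows that, given $X$, the average of the two conditional laws of $O$ is exactly the conditional law under $P_h$.

Partition the space of $X$ into $k$ sets of $\nu$-measure $1/k$, and give them independent uniform signs. Conditionally on $X_1,\dots,X_n$ lying in distinct sets, the mixture of the $(P^s)^n$ agrees with $P_h^n$. The complementary event has probability at most $n^2/k$, and the loss is at most 16. Letting $k\to\infty$ proves the lemma. ∎

**Theorem 1 proof.**

*Upper bound.* Take $\lambda=(1-\kappa)n$ and $m=(1-3\kappa)n$. Every $P\in\mathcal P$ meets the condition of Lemma 2(a), since $(1-3\kappa)(1+\varepsilon)(1+\kappa)\le1-\kappa$. The corresponding Gaussian signal is

$$\tilde\theta+f\,\mathbb E_P[U\mid X]=\theta_P+b',\qquad b'=fb_P+(f-1)(\theta_P-\tilde\theta).$$

By (6) and Assumption 2(c), there are two admissible triples such that, with $u=u_\pi+u_G$ and $u'=u'_\pi+u'_G$,

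$$|b'|\le(1+\varepsilon)uv+\kappa^2u'v'\le(1+\varepsilon)(u+\kappa u')(v+\kappa v').$$

Admissible triples form a convex set. Hence $b'\in(1+\varepsilon)(1+\kappa)^2\mathcal B\subseteq(1+3\kappa)\mathcal B$.

Take $T$ nearly minimax for $(\Theta,(1+3\kappa)\mathcal B)$ and truncate it to $[-2,2]$, which cannot increase its loss at $\theta_P$. Apply Lemma 2(a) to the first $N$ observations, returning 0 if $N>n$. That event has probability at most $e^{-\kappa^2n/2}$ by the Poisson Chernoff bound. Changing the loss from $L^2(\nu)$ to $L^2(P_X)$ costs a factor $1+\varepsilon$.

*Lower bound.* Take $\lambda=(1+\kappa)n$ and $m=(1+3\kappa)n$, so that $\lambda/m\le1-\kappa$. Let $\hat\theta$ be any estimator, truncated to $[-2,2]$. On a Poisson sample, let $T$ be its average over all ordered $n$-tuples of distinct indices, with $T=0$ if $N<n$. For $\theta,b,h$ as in Lemma 3, Jensen's inequality and the Chernoff bound give

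$$\mathbb E_{P_h}\|T-\theta\|^2\le\mathbb E_{P_h}\|\hat\theta-\theta\|^2+16e^{-\kappa^2n/4}.$$

Lemmas 2(b) and 3 now yield one estimator in (3) whose risk, for all such $\theta$ and $b$, is at most the maximal excess risk of $\hat\theta$ plus $16e^{-\kappa^2n/4}$. ∎

**Theorem 2 proof.**

*Scaling.* Let $\Theta'$ be convex, $\theta_0\in\Theta'$ and $t\ge1$. Subtracting $\theta_0$ from the signal in (3) and dividing the observation by $t$ shows that

$$\mathcal N_{m/t^2}(\Theta',t\mathcal B)=t^2\,\mathcal N_m\big(\theta_0+t^{-1}(\Theta'-\theta_0),\mathcal B\big)\le t^2\,\mathcal N_m(\Theta',\mathcal B).\tag{8}$$

The same holds for any multiple of $\mathcal B$. The risk decreases with the precision and increases with the multiple of $\mathcal B$. So changing either by a factor $1+O(\kappa)$ changes the risk by a factor $1+O(\kappa)$.

Both $\Theta$ and $\Theta_{\rm loc}$ are convex, and $e^{-\kappa^2n/4}=o(\mathcal N_n)$. Theorem 1 therefore gives

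$$\{1-o(1)\}\mathcal N_n(\Theta_{\rm loc},\mathcal B)-o(\mathcal N_n)\le\mathcal M_n\le\{1+o(1)\}\mathcal N_n.\tag{9}$$

This proves (a) and (b).

*Localization.* For (c), let $\Theta(\theta_0)=\{\theta\in\Theta:\|\theta-\theta_0\|\le\rho_n\}$ and fix $\eta\in(0,1/3)$. By adding independent Gaussian noise, split the observation at precision $n$ into four independent observations with precisions $\eta n,\eta n,\eta n$ and $(1-3\eta)n$.

By (8), each of the first three gives an estimator with risk at most $2\mathcal N_n/\eta$. After projection onto the closure of $\Theta$ and discretization, these may be taken to have values in a countable subset of $\Theta$.

Let $\theta_*$ be a member of the closest pair among them, a version of the median device of Nemirovsky and Yudin (1983). If two of the three are within $t$ of $\theta$, then $\theta_*$ is within $3t$. Markov's inequality and independence give

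$$\Pr(\|\theta_*-\theta\|>3t)\le3\{2\mathcal N_n/(\eta t^2)\}^2.$$

To the fourth observation, apply a nearly minimax estimator for $\Theta(\theta_*)$ with values within $\rho_n$ of $\theta_*$. When $\theta\notin\Theta(\theta_*)$, its loss is at most $4\|\theta_*-\theta\|^2$. Integrating the tail bound and using (8),

$$\mathcal N_n\le\frac1{1-3\eta}\sup_{\theta_0\in\Theta}\mathcal N_n\big(\Theta(\theta_0),\mathcal B\big)+O\Big(\frac{\mathcal N_n^2}{\eta^2\rho_n^2}\Big).$$

Let $\eta\to0$ slowly. We obtain $\theta_n\in\Theta$ with $\mathcal N_n(\Theta(\theta_n),\mathcal B)\ge\{1-o(1)\}\mathcal N_n$. If $\tilde\theta=\theta_n$, Assumption 3 gives $\Theta(\theta_n)\subseteq\Theta_{\rm loc}$, and (9) completes the proof. ∎

**Theorem 3 proof.** By Theorem 1 and (8), it suffices to bound $\mathcal N_n(\Theta,\mathcal B)$ from above and $\mathcal N_n(\Theta_{\rm loc},\mathcal B)$ from below. Put $\sigma^2=V/n$. The observations $D(\psi_k)$ are independent $N(\theta_k+b_k,\sigma^2)$. Minimizing over $K$ shows that (5) equals

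$$R_n(\delta)=\inf_{K>0,\ \ell\ge1}\big\{QK^{-2\beta}+\ell\delta^2+\sigma^2KJ(\ell)\big\}.\tag{10}$$

*Step 1: the weights.* For $0<y<1$, $w=w(y,\ell)$ is the smaller root of

$$(1-w)^2/y+w^2/\ell=1.\tag{11}$$

Define

$$\chi=\frac{wy}{\ell(1-w)},\qquad\tau=\frac{w(1-w)}{y(1-\chi)}.$$

Since $w\le w(y,1)=(1-y)/(1+y)$, we have $\chi\le1/2$, $y\tau\le1/2$ and $\chi^2\tau\le1$. Equation (11) and its implicit derivatives give

$$1-w(1-\chi)=\frac y{1-w},\quad y+\ell\chi^2=\frac{y^2}{(1-w)^2},\quad\partial_yw^2=-\tau,\quad\partial_\ell w^2=-\chi^2\tau.\tag{12}$$

With $y=x^{2\beta}$, integration by parts and differentiation under the integral give

$$J(\ell)=2\beta\int_0^1y\tau\,dx,\qquad J'(\ell)=-\int_0^1\chi^2\tau\,dx.\tag{13}$$

We also allow $\ell=\infty$, meaning $w=1-\sqrt y$ and $\chi=\ell\chi^2=0$.

*Step 2: upper bounds.* Let $y_k=(k/K)^{2\beta}$ and $w_k=w(y_k,\ell)$, and estimate $\theta_k$ by $w_kD(\psi_k)$. As $w$ decreases in $y$, the total variance is at most $\sigma^2KJ(\ell)$.

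The left side of (11) is at most 1 at every $y_k$, so Cauchy–Schwarz gives

$$\{w_kb_k-(1-w_k)\theta_k\}^2\le y_k\theta_k^2+\ell b_k^2.$$

Combining two quadratic constraints in this way is familiar from optimal recovery (Melkman and Micchelli, 1979). For $p=4$ we have $\|b\|\le\delta$, and summing gives $\mathcal N_n\le R_n(\delta)$.

For $p=2$ we have $|b_k|\le\sqrt2\|b\|_1\le\sqrt2\delta$. With $\ell=\infty$ and the optimal $K\asymp n^{1/(2\beta+1)}$, the triangle inequality gives

$$\mathcal N_n^{1/2}\le R_n(0)^{1/2}+\sqrt{2K}\,\delta.$$

As $R_n(0)\asymp K/n$, the last term is negligible when $\delta=o(n^{-1/2})$.

*Step 3: a family of priors.* We adapt Pinsker's argument, letting the bias cancel part of the signal. Fix $\ell$ and $\eta\in(0,1)$, and let $K$ be a constant multiple of $n^{1/(2\beta+1)}$. Write $\chi_k,\tau_k$ for the values of $\chi,\tau$ at $y_k$.

For $\eta K\le k<K$, draw independent $z_k\sim N(0,(1-\eta)\sigma^2\tau_k)$. Draw an independent uniform sign $s$, choose a deterministic function $\omega$, and set

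$$\theta=\sum_kz_k\psi_k+s\omega,\qquad b=-\sum_k\chi_kz_k\psi_k-s\omega.$$

The data do not involve $s$. If the variance of $z_k$ were $\sigma^2\tau_k$, then by (12) its posterior mean would be $w_kD(\psi_k)$, with risk $\sigma^2\{w_k^2+(y_k+\ell\chi_k^2)\tau_k\}$. With the factor $1-\eta$, the risk is at least $1-\eta$ times this. The Bayes risk is therefore at least

$$\|\omega\|^2+\{1-\eta-o(1)\}\,\sigma^2K\int_\eta^1\{w^2+(y+\ell\chi^2)\tau\}\,dx.\tag{14}$$

We record three facts for fixed $\eta$.

- The variances of the $z_k$ are $O(1/n)$. By Chebyshev's inequality, $\sum k^{2\beta}z_k^2$ is within $o_P(1)$ of its mean, and $\sum z_k^2$ and $\sum\chi_k^2z_k^2$ are within $o_P(K/n)$ of theirs.
- Each of the two Gaussian series has $L^4$ norm $O_P(\sqrt{K/n})$ and supremum norm $O_P(\sqrt{K\log n/n})$. The latter follows from a union bound on a grid of $O(K)$ points and Bernstein's inequality for trigonometric polynomials.
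- If $\|\omega\|^2=O(K/n)$ and $(\theta,b)\in\Theta_{\rm loc}\times\mathcal B$ with probability tending to one, then $\mathcal N_n(\Theta_{\rm loc},\mathcal B)$ is at least (14) minus $o(K/n)$.

To see the third fact, restrict the parameter set further to a ball $\|\theta\|^2\le c_1K/n$ whose prior probability tends to one. Estimators may be projected onto this ball. Since $\mathbb E\|\theta\|^4=O(K^2/n^2)$, Cauchy–Schwarz shows that the excluded event contributes $o(K/n)$ to their Bayes risk.

*Step 4: lower bound for (a).* Passing to subsequences, assume that $\delta^2n^{2\beta/(2\beta+1)}\to d\in[0,\infty]$. Our assumptions give $\delta=o(\varepsilon r_\mu)$ and $\delta=o(\varepsilon^2)$.

If $d=\infty$, the two constant choices $\theta=-b=\pm\delta$ are allowed and give the same law of the data. The risk is at least $\delta^2\sim R_n(\delta)$.

If $0<d<\infty$, let $\delta_*^2=d\,n^{-2\beta/(2\beta+1)}$, and let $(K,\ell)$ minimize (10) at $\delta_*$. We can take $\ell$ and $Kn^{-1/(2\beta+1)}$ independent of $n$. By (13), the first-order conditions are

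$$\sigma^2K\int_0^1y\tau\,dx=QK^{-2\beta},\qquad\delta_0^2:=\sigma^2K\int_0^1\chi^2\tau\,dx\le\delta_*^2,$$

with $\delta_0=\delta_*$ unless $\ell=1$. Take the constant function $\omega=\{(1-\eta)(\delta_*^2-\delta_0^2)\}^{1/2}$.

The first fact gives $\theta\in\Theta$ and $\|b\|\le\delta$ with probability tending to one. The second fact, the rate assumptions and (7) then give $\theta\in\Theta_{\rm loc}$ and $b\in\mathcal B$ with probability tending to one. Letting $n\to\infty$ and then $\eta\to0$, the bound (14) is asymptotic to

$$(\delta_*^2-\delta_0^2)+\sigma^2KJ(\ell)+QK^{-2\beta}+\ell\delta_0^2=R_n(\delta_*)\sim R_n(\delta).$$

If $d=0$, the same argument with $\ell=\infty$ and $\omega=b=0$ gives the lower bound $\{1-o(1)\}R_n(0)$, and $R_n(0)\sim R_n(\delta)$. The final claim in (a) follows because $R_n(\delta)\ge R_n(0)+\delta^2$.

*Step 5: lower bound for (b).* The prior with $b=0$ also applies when $p=2$. Together with Step 2, it proves sufficiency.

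For necessity, suppose that $\delta\ge a_0n^{-1/2}$ along a subsequence, with $a_0>0$. Let

$$L=\Big\lfloor\Big\{\frac Q{2R_n(0)}\Big\}^{1/(2\beta)}\Big\rfloor\asymp n^{1/(2\beta+1)},\qquad\omega(x)=\frac{a_0}{\sqrt n}\Big\{1+2\sum_{j=1}^{L-1}\Big(1-\frac jL\Big)\cos(\pi jx)\Big\}.$$

This is a multiple of the nonnegative Fejér kernel, so

$$\|\omega\|_1=a_0n^{-1/2},\qquad\|\omega\|_\infty=a_0Ln^{-1/2},\qquad\|\omega\|^2\sim\frac{2a_0^2L}{3n}\asymp R_n(0).$$

Since $\bar r^2L=o(\varepsilon^2)$, (7) gives $\pm\omega\in\mathcal B$. Also $\|\omega\|=o(\varepsilon r_\mu)$ and $\|\omega\|_\infty=O(\sqrt L\,\|\omega\|)=o(\varepsilon^2)$.

Next, $\sum k^{2\beta}\omega_k^2\le L^{2\beta}\|\omega\|^2$, and the right side converges to a limit $q$. Decreasing $a_0$ if necessary, we may assume $q<Q$.

Use Step 3 with this $\omega$, with $\ell=\infty$, and with $K$ optimal for the ellipsoid with $Q-q$ in place of $Q$. The cross term $\sum k^{2\beta}z_k\omega_k$ has variance $O(1/K)$. Hence $(\theta,b)\in\Theta_{\rm loc}\times\mathcal B$ with probability tending to one. Letting $\eta\to0$ in (14),

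$$\mathcal N_n(\Theta_{\rm loc},\mathcal B)\ge\|\omega\|^2+(1-q/Q)^{1/(2\beta+1)}R_n(0)-o\{R_n(0)\}.$$

We have $(1-q/Q)^{1/(2\beta+1)}\ge1-q/Q$, and the choice of $L$ gives $qR_n(0)/Q\le\{1/2+o(1)\}\|\omega\|^2$. The right side is thus at least $R_n(0)+\|\omega\|^2/2-o\{R_n(0)\}$. Since $\|\omega\|^2\asymp R_n(0)$, the ratio $\mathcal M_n/R_n(0)$ stays bounded away from 1 along the subsequence. ∎
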